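# A short proof of the peeling theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Huntsman's peeling theorem on maximizing quadratic entropy over a finite metric space of strict negative type, with the same error bounds and constants. The argument uses one quadratic identity and the fact that two cevians of a triangle cross. The crossing shows that every round of the exact ascent gains at least as much as a Frank–Wolfe line search. Finite termination and the anytime rate then follow together, and the auxiliary "shadow" iterate of the original proof is unnecessary.

## 1 Introduction

The distribution that maximizes the expected distance between two independent samples picks out a diverse set of outliers in a finite metric space. For spaces of strict negative type, Huntsman calls it the *peel* [1, 2]. His peeling theorem [1, Theorem 2] says that repeatedly solving a linear system and discarding nonpositive weights approximates the peel with computable error bounds. It also says that a subsequent ascent finds the peel exactly and has a guarantee if stopped early.

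The only earlier proof we know is in §G of [1]. Exactness is obtained there from an eigenvalue count and a Schur complement sign identity. Several error bounds pass through Schoenberg's embedding and the geometry of circumcenters. The anytime guarantee requires a second algorithm, which carries a Frank–Wolfe [5] iterate alongside the first. This paper needs none of these ingredients.

The new step is an invariant. While the ascent is admitting a point $k$, the segment from the current iterate to the vertex $e_k$ always contains a point at least as good as the original line search optimum. The ascent is the active-set method of Wolfe [3] and Lawson and Hanson [4], so the closest precedents concern that method. Chakrabarty, Jain and Kothari [6] bound its progress in rounds with at most one deletion. Lacoste-Julien and Jaggi [7] compare such rounds with a line search and discount the others. Our invariant extends their comparison to any number of deletions. For box constraints, Fujishige, Kitahara and Végh [8] secure progress by executing a first-order step before the deletions. Here that step appears only in the proof.

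The algorithms and the bounds in part (b) of the theorem are Huntsman's. Our line search formula and our derivations of (5), (7), (8) and (9) condense his computations. The recursion behind the anytime rate is standard [1, 9].

§2 fixes notation and §3 states the theorem. Appendix A contains the complete proof, which relies on no cited result.

## 2 Quadratic entropy, marginals, and energy

Let $n\ge2$, and let $d$ be a symmetric $n\times n$ matrix with zero diagonal and positive entries elsewhere. Assume that $d$ is *strict negative type*, i.e., $v^Tdv<0$ whenever $1^Tv=0$ and $v\neq0$. The triangle inequality is not assumed. On the subspace $1^Tv=0$,
$$|v|_d:=\sqrt{-v^Tdv}$$
is a Euclidean norm, the familiar energy norm [10, 11]. Let $\lambda>0$ be the largest constant with $|v|_d^2\ge\lambda\|v\|^2$ on this subspace, and let $d_{\max}:=\max_{i,j}d_{ij}$.

Define the *quadratic entropy*, the *excess marginals*, and the *violation* by
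$$q(p):=p^Tdp,\qquad g(p):=dp-q(p)1,\qquad V(p):=\max_k g_k(p).$$
Expanding the last term verifies the identity
$$q(x)-q(p)=2x^Tg(p)-|x-p|_d^2\qquad(1^Tx=1^Tp=1).\tag{1}$$
In particular, $q$ is strictly concave on the hyperplane $1^Tx=1$. Its unique maximizer $p_*$ on the probability simplex $\Delta$ is the *peel*, and we write $c_*:=q(p_*)$.

For $J\subseteq[n]$ with $|J|\ge2$, put
$$A_J:=\{x:\ 1^Tx=1,\ \operatorname{supp}x\subseteq J\},\qquad p^J:=\frac{d_{J,J}^{-1}1}{1^Td_{J,J}^{-1}1},\tag{2}$$
with $p^J$ extended by zeros. Lemma 1 shows that $p^J$ is well defined. Computing it is a *solve*, which costs $O(n^\omega)$ exact arithmetic operations, where $\omega\le3$ is an exponent for matrix inversion.

## 3 The peeling theorem

### 3.1 The algorithms and their guarantees

> **Algorithm 1** (deletion)
>
> 1. Set $J\leftarrow[n]$ and $p\leftarrow p^J$.
> 2. While $p$ has a negative entry, set $J\leftarrow\{j:p_j>0\}$ and $p\leftarrow p^J$.
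> 3. Return $p$.

> **Algorithm 2** (ascent)
>
> 1. Let $p$ be the output of Algorithm 1.
> 2. While $V(p)>0$, perform a *round*: fix $k$ with $g_k(p)=V(p)$, and repeat
>    - $y\leftarrow p^J$, where $J=\operatorname{supp}p\cup\{k\}$;
>    - $p\leftarrow$ the point of $[p,y]\cap\Delta$ nearest to $y$;
>
>    until $p=y$.
> 3. Return $p$.

These are Algorithms 1 and 3 of [1] (see Remark 1). Write $p_{(1)},\dots,p_{(T)}$ for the iterates of Algorithm 1, $J_{(t)}$ for their index sets, and $c_{(t)}:=q(p_{(t)})$. The terminal quantities are $\hat p$, $\hat J$, and $\hat c$. Finally, let $u$ be the uniform distribution on $[n]$, and let
$$\varphi(a):=\max_{0\le\xi\le1}\,(2a\xi-\lambda\xi^2).$$

Theorem 2 of [1] is worded informally and made precise in §G there. We state the precise form, omitting only its empirical comments about behavior in practice.

**Theorem 1 (peeling theorem).**

**(a) Running time.** *Algorithm 1 returns $\hat p\in\Delta$ after at most $n-1$ solves, hence in time $O(n^{\omega+1})$.*

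**(b) Error bounds.** *The error in value controls the error in the distribution, and is bounded by the movement of the iterates:*
$$|\hat p-p_*|_d^2\le c_*-\hat c\le 2V(\hat p),\tag{3}$$
$$c_*-\hat c\le c_{(1)}-\hat c=\sum_{t<T}|p_{(t+1)}-p_{(t)}|_d^2,\tag{4}$$
$$c_{(1)}\le q(u)+\|g(u)\|^2/\lambda.\tag{5}$$
*For $t\le s\le T$, $k\in J_{(t)}$, and $D:=c_{(t)}-c_{(s)}$,*
$$g_k(p_{(s)})\le D+\sqrt{c_{(t)}D}.\tag{6}$$
*For every $\mu\ge0$,*
$$c_*-\hat c\le\mu+\sum_{k\notin\hat J}\varphi\bigl(g_k(\hat p)-\mu/2\bigr).\tag{7}$$
*If $d_{ab}=d_{\max}$ and $\sigma:=\max_k(d_{ak}+d_{kb}-d_{ab})$, then*
$$\tfrac12\max_{i,j\in\hat J}d_{ij}\le\hat c\le c_*<d_{\max},\tag{8}$$
$$\frac{\sigma^2}{4\sigma+2d_{\max}}\le c_*-\frac{d_{\max}}2\le\sigma.\tag{9}$$

**(c) Exactness and anytime convergence.** *Algorithm 2 stays in $\Delta$, increases $q$ strictly in each round, and returns $p_*$ after finitely many rounds. One round uses at most $n-1$ solves, and the first $i$ rounds use at most $2i+n-2$. The relative error $r_{(i)}:=1-q(p)/c_*$ after $i$ rounds satisfies*
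$$r_{(i)}\le\frac{4r_{(0)}}{4+i\,r_{(0)}}\le\frac4{i+4}.\tag{10}$$
*At each test of the outer loop, the optimum lies in the computable bracket*
$$q(p)+\frac{V(p)^2}{q(p)+2V(p)}\le c_*\le q(p)+2V(p).\tag{11}$$

Bounds (3)–(6) contain those of [1, §G.7], with circumcenter displacements expressed in the energy norm. Bound (7) gives the certificates of §G.8, and (8)–(9) are the estimates of §G.10. Part (c) contains the guarantees of §G.5 and §G.12. It is stronger in one respect: (10) holds for the ascent iterate itself, for which [1] expressly proves no such rate.

As in [1], no polynomial bound on the number of rounds to exact termination is claimed. For general minimum-norm-point problems, Wolfe's method can need exponentially many [12].

### 3.2 Why the error bounds depend on the data

Algorithm 1 has an unbounded approximation ratio on non-metric inputs [1, §G.9]. The following example shows that this persists for metrics, so part (b) cannot be improved to a universal constant factor.

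**Example 1.** For an integer $L\ge1$, take the path metric of a star with $3L$ leaves and unit edges. Add a far point at distance $L$ from every vertex. The result is a metric. If $1^Tv=0$, and $v$ has entries $v_i$ at the leaves and $s$ at the far point, then
$$-v^Tdv=2\sum_i(v_i+s/2)^2+Ls^2/2,$$
so the metric is strict negative type.

Let $y$ equal $1$ at each leaf, $2-3L$ at the hub, and $-1$ at the far point. Then $1^Ty=1$ and $dy=2L\cdot1$, so $y=p^{[n]}$. Algorithm 1 therefore keeps only the leaves and returns the uniform distribution on them. Thus $\hat c<2$, whereas $c_*\ge L/2$.

## A Proofs

### A.1 Preliminaries

**Lemma 1 (Solves).** *For $|J|\ge2$, the vector $p^J$ is well defined and has at least two positive entries. Moreover $q(p^J)>0$, $g(p^J)$ vanishes on $J$, and*
$$q(x)=q(p^J)-|x-p^J|_d^2\qquad(x\in A_J).\tag{12}$$

*Proof.* By (1), $q$ tends to $-\infty$ at infinity in $A_J$, so it has a maximizer $y$ there. For distinct $i,j\in J$,
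$$c:=q(y)\ge q\bigl(\tfrac12(e_i+e_j)\bigr)=d_{ij}/2>0.$$
Differentiating along $e_i-e_j$ shows that $dy$ is constant on $J$, and the constant is $y^Tdy=c$. So $g(y)$ vanishes on $J$, and (1) gives (12) with $y$ in place of $p^J$.

Suppose $v$ is supported in $J$ and $dv$ vanishes on $J$. Then $c\,1^Tv=y^Tdv=0$ and $v^Tdv=0$, so $v=0$. Hence $d_{J,J}$ is invertible, and $y=p^J$.

Finally, for each $j\in J$, the inequality $\sum_{i\ne j}d_{ji}y_i=c>0$ gives a positive entry of $y$ at an index other than $j$. So there are at least two. ∎

**Lemma 2 (Line search).** *Let $p\in\Delta$ have $q(p)>0$, and let $g_k(p)=V(p)$. Then $V(p)\ge0$, (11) holds, and the left side of (11) is the value of $q$ at a point of $[p,e_k]$. In particular, $V(p)=0$ iff $p=p_*$.*

*Proof.* Write $c=q(p)$ and $V=V(p)$. Since $p^Tg(p)=0$, we have $V\ge0$. Taking $x=p_*$ in (1) gives $c_*\le c+2V$. Since $d_{kk}=0$,
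$$q\bigl((1-\gamma)p+\gamma e_k\bigr)=c+2\gamma V-\gamma^2(c+2V).$$
At $\gamma=V/(c+2V)\in[0,1]$ this equals $c+V^2/(c+2V)$, which is therefore at most $c_*$. ∎

### A.2 One round of ascent

**Lemma 3 (Crossing).** *Suppose a round starts at $p=p^I\in\Delta$ with $g_k(p)=V(p)>0$. Let $m>q(p)$ be the left side of (11). Then every pass of the inner loop except the last shrinks $J$, and the round ends at a point $p^J\in\Delta$ with $q(p^J)\ge m$.*

*Proof.* Keep the name $p$ for the starting point, and call the moving point $x$. It stays in $\Delta$, with support in $I\cup\{k\}$. We show that at the start of every pass,
$$\text{some }z\in[x,e_k]\text{ has }q(z)\ge m.\tag{$*$}$$
Lemma 2 gives $(*)$ for the first pass.

Assume $(*)$, and let $J=\operatorname{supp}x\cup\{k\}$. Since $z$ is supported in $J$ and $q(z)>0$, we have $|J|\ge2$. By (12), $y=p^J$ satisfies $q(y)\ge q(z)\ge m$. If $y\ge0$, the round ends as claimed.

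Otherwise, since $g(p)$ vanishes on $I$, identity (1) gives
$$0<q(y)-q(p)\le2y_kV(p).$$
Thus $y_k>0$, and all negative entries of $y$ have indices in $\operatorname{supp}x$. The pass therefore moves to $x'=(1-t)x+ty$ with $0<t<1$, where one of those coordinates vanishes. So $J$ shrinks.

In the triangle with vertices $x,y,e_k$, the segments $[z,y]$ and $[x',e_k]$ meet. Explicitly, if $z=(1-\gamma)x+\gamma e_k$, both contain
$$z'=\frac{(1-t)z+t(1-\gamma)y}{1-t\gamma}=\frac{(1-\gamma)x'+\gamma(1-t)e_k}{1-t\gamma}.$$
Concavity gives $q(z')\ge\min\{q(z),q(y)\}\ge m$, which is $(*)$ for $x'$. Since $J$ cannot shrink forever, the round ends. ∎

### A.3 Proof of Theorem 1

**Part (a).** Each pass of Algorithm 1 shrinks $J$, and Lemma 1 keeps $|J|\ge2$. So the loop exits after at most $n-1$ solves, at a point $p^{\hat J}\in\Delta$.

**Part (c).** By Lemma 3 and induction, every round ends at one of the finitely many points $p^J\in\Delta$ and strictly increases $q$. Hence the algorithm stops. Lemma 2 shows that it stops at $p_*$ and gives (11).

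A round with $s$ solves adds one index and removes at least $s-1$, so it changes the support size by at most $2-s$. That size is always at least $2$, and is at most $n-1$ when a round starts because $k\notin\operatorname{supp}p$. This gives both bounds on the number of solves.

Suppose a round starts with value $c=(1-r)c_*$ and violation $V$. Then $V\ge rc_*/2$ by (11). By Lemma 3 the round gains at least $V^2/(c+2V)$. This expression increases with $V$, so the gain is at least $r^2c_*/4$. The new relative error is thus at most
$$r-\frac{r^2}4\le\frac{4r}{4+r}.$$
The map $r\mapsto4r/(4+r)$ is increasing, and its $i$th iterate is $r\mapsto4r/(4+ir)$. Together with $r_{(0)}\le1$, this proves (10).

**Part (b).** Each bound is a substitution into (1), (11), or (12).

*Bound (3).* Lemma 2 gives the right inequality and shows that $g(p_*)\le0$. For the left inequality, take $(x,p)=(\hat p,p_*)$ in (1).

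*Bound (4).* By (12), $c_*\le c_{(1)}$ and $c_{(t)}-c_{(t+1)}=|p_{(t+1)}-p_{(t)}|_d^2$. Sum over $t$.

*Bound (5).* Put $v=p_{(1)}-u$. Since $u^Tg(u)=0$, (1) gives
$$c_{(1)}-q(u)\le2v^Tg(u)-\lambda\|v\|^2\le\|g(u)\|^2/\lambda.$$

*Bound (6).* By (12) on $A_{J_{(t)}}$, we have $|e_k-p_{(t)}|_d^2=c_{(t)}$ and $|p_{(s)}-p_{(t)}|_d^2=D$. Now (1) and the triangle inequality for $|\cdot|_d$ give
$$2g_k(p_{(s)})=|e_k-p_{(s)}|_d^2-c_{(s)}\le\bigl(\sqrt{c_{(t)}}+\sqrt D\bigr)^2-c_{(s)}=2D+2\sqrt{c_{(t)}D}.$$

*Bound (7).* Take $x=p_*$ and $p=\hat p$ in (1). Here $g(\hat p)$ vanishes on $\hat J$, and $|x-\hat p|_d^2\ge\lambda\sum_{k\notin\hat J}x_k^2$. Adding the nonnegative quantity $\mu(1-\sum_{k\notin\hat J}x_k)$ to the right side yields
$$c_*-\hat c\le\mu+\sum_{k\notin\hat J}\Bigl(2\bigl(g_k(\hat p)-\mu/2\bigr)x_k-\lambda x_k^2\Bigr).$$
Bound each summand using the definition of $\varphi$.

*Bound (8).* By (12), $\hat c\ge q(\frac12(e_i+e_j))=d_{ij}/2$ for $i,j\in\hat J$. Also $c_*\le d_{\max}(1-\|p_*\|^2)<d_{\max}$.

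*Bound (9).* Apply Lemma 2 to $p=\frac12(e_a+e_b)$, for which $q(p)=d_{\max}/2$ and $V(p)=\sigma/2$. ∎

### A.4 Consequences for the original algorithms

**Remark 1 (The shadow is never reported).** After a truncated step, Algorithm 3 of [1] solves on $\operatorname{supp}x'$ rather than $\operatorname{supp}x'\cup\{k\}$. These sets coincide because $x'_k\ge ty_k>0$, so that algorithm is our Algorithm 2.

Algorithm 4 of [1] adds a shadow point, initially $\hat p$. In each round it replaces the shadow by the line search optimum from the better of the shadow and the iterate, with ties going to the iterate. By Lemma 3 and induction, the shadow is never strictly better at a test of the outer loop. That algorithm therefore always reports the ascent iterate, and Theorem 1(c) applies to it as well.

**Remark 2 (Exact metric cases).** For metric $d$, the first solve is already exact if $\sigma=0$ or $n=3$ [1, §G.10]. Both facts also follow from (1).

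If $\sigma=0$, the triangle inequality makes $g(\frac12(e_a+e_b))$ vanish identically, so $\frac12(e_a+e_b)=p^{[n]}$.

If $n=3$, let $y=p^{[3]}$, fix $k$, and let $p$ be uniform on the other two points. The triangle inequality gives $g_k(p)\ge0$. Then
$$0\le q(y)-q(p)=2y_kg_k(p)-|y-p|_d^2$$
rules out $y_k<0$. Hence $y\in\Delta$, and $y=p_*$.
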